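# The Attainable Accuracy of Scaled Conjugate Gradient Algorithms for Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

Suppose that a $\mu$-strongly convex function with $L$-Lipschitz gradient is evaluated with errors of at most $\varepsilon_f$ in its value and $\varepsilon_g$ in its gradient. For large $\kappa=L/\mu$ we determine, up to constants, the worst case of the smallest gradient norm reached by three methods: that of Hager and Zhang, CONMIN, and SCALCG with spectral scaling, all without periodic restarts. With a Wolfe line search, stopped at its first failure, this norm is $\kappa^a(\varepsilon_g+\sqrt{L\varepsilon_f})$, where $a=1/2$, $1$ and $3/2$, respectively. With an approximate Wolfe line search it is $\sqrt\kappa\,\varepsilon_g$ for all three. The latter result assumes a continuous computed gradient and a decrease condition that holds for quadratic and nearly quadratic functions. Without that condition, all three methods can cycle in exact arithmetic. We also prove that the classical BFGS method with a Wolfe line search reaches the error level, up to a power of $\kappa$ and a logarithm, from any initial matrix $\theta_0I$ with $1/L\le\theta_0\le1/\mu$. None of the methods uses information about the errors.

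Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization - *Gradient methods*; G.1.0 [**Numerical Analysis**]: General - *Error analysis*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Attainable accuracy, memoryless BFGS, spectral scaling, approximate Wolfe conditions

## 1. INTRODUCTION

Andrei [1] proposed the scaled conjugate gradient algorithm SCALCG for the problem

$$\min f(x),\qquad x\in R^n. \tag{1}$$

In his experiments it was faster than CONMIN, which implements Shanno's method [16], and than CG_DESCENT by Hager and Zhang [9]. It was, however, less accurate than CG_DESCENT. Following [9], he attributed this to the line search: the Wolfe conditions should give the square root of the machine precision, and the approximate Wolfe conditions the precision itself. That explanation concerns a function of one variable. It leaves open what happens when inaccurate gradients enter the formulas for the direction.

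The closest results are those of Xie, Byrd and Nocedal [20] and Shi, Xie, Byrd and Nocedal [17]. They prove that modified BFGS and limited memory BFGS methods reach a neighbourhood of the solution. Their modification lengthens the interval over which the gradient difference is taken, using a bound on the errors. Hamaguchi, Marumo and Takeda [10] treat errors in function values by regularization. For linear systems, Woźniakowski [19] bounded the relative error of a class of conjugate gradient algorithms by the order of $\kappa^{3/2}$ times the precision. We know of no matching upper and lower bounds for the nonlinear methods compared in [1].

Throughout, $f$ is $\mu$-strongly convex, its gradient is $L$-Lipschitz, $\kappa=L/\mu$, and $x^*$ is its minimizer. The algorithms see only functions $\tilde f$ and $\tilde g$ with

$$|\tilde f(x)-f(x)|\le\varepsilon_f,\qquad \|\tilde g(x)-\nabla f(x)\|\le\varepsilon_g. \tag{2}$$

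All other operations are exact. Put $E=\varepsilon_g+\sqrt{L\varepsilon_f}$. The *accuracy* of a run is $\inf_k\|\nabla f(x_k)\|$. Table 1 gives its worst case over dimensions, functions, errors, starting points and acceptable steps.

**Table 1.** Order of the worst-case accuracy for large $\kappa$ (Theorems 1-4). The last column assumes that $\tilde g$ is continuous and that (13) holds with a fixed $\rho>0$.

| Direction | Wolfe, stopped at first failure | Approximate Wolfe |
|---|---|---|
| Hager-Zhang | $\kappa^{1/2}E$ | $\kappa^{1/2}\varepsilon_g$ |
| CONMIN | $\kappa E$ | $\kappa^{1/2}\varepsilon_g$ |
| SCALCG, spectral | $\kappa^{3/2}E$ | $\kappa^{1/2}\varepsilon_g$ |

Thus the direction affects the accuracy under the Wolfe conditions, and SCALCG is the most vulnerable of the three. The approximate Wolfe conditions remove the differences but leave a factor $\sqrt\kappa$. This factor also appears in the distance to the solution, and steepest descent does not have it.

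Sections 2 and 3 define the methods and establish properties of their directions. Section 4 proves the upper bounds. Section 5 gives the matching examples, a cycle without errors, and the results for BFGS.

## 2. THE METHODS

The iterates are $x_{k+1}=x_k+s_k$, where $s_k=\alpha_kd_k$, $\alpha_k>0$ and $d_0=-g_0$. Here $g_k=\tilde g(x_k)$ is the *computed* gradient. Write

$$y_k=g_{k+1}-g_k,\qquad t_k=-g_k^Ts_k,\qquad b_k=y_k^Ts_k,$$

$$p_k=\frac{d_k}{g_k^Td_k}=-\frac{s_k}{t_k},\qquad c_k=\frac1{\|p_k\|},\qquad w_k=\frac{\|g_k\|}{c_k}.$$

So $c_k$ is the computed downhill slope along $d_k$, and $1/w_k$ is the cosine of the angle between $d_k$ and $-g_k$.

Fix $0<\sigma_1<1/2$ and $\sigma_1<\sigma_2<1$. Both line searches impose

$$g_{k+1}^Ts_k\ge-\sigma_2t_k. \tag{3}$$

The *Wolfe search* adds

$$\tilde f(x_{k+1})\le\tilde f(x_k)-\sigma_1t_k. \tag{4}$$

The *approximate Wolfe search* adds instead

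$$g_{k+1}^Ts_k\le\nu t_k, \tag{5}$$

where $\nu=1-2\sigma_1$. Our upper bounds allow any $\nu\in(-\sigma_2,1)$. With $T=1/(1-\sigma_2)$, condition (3) gives $t_k\le Tb_k$, and (5) gives $b_k\le2t_k$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\sigma_1,\sigma_2$ and, where it is used, on $\rho$ in (13).

Denote the BFGS update by

$$U(H;s,y)=V^THV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}.$$

SCALCG and CONMIN use the *restart direction*

$$d_{k+1}=-U(\theta_kI;s_k,y_k)g_{k+1} \tag{6}$$

for $k=0$ and whenever Powell's test [13], $|g_{k+1}^Tg_k|\ge0.2\|g_{k+1}\|^2$, holds. Otherwise they use the *normal direction*

$$d_{k+1}=-U\big(U(\theta_rI;s_r,y_r);s_k,y_k\big)g_{k+1}, \tag{7}$$

where $r$ indexes the pair used at the last restart. These are formulas (15) and (22)-(24) of [1]. The scaling is $\theta_k=\|s_k\|^2/b_k$ for SCALCG and $\theta_k=b_k/\|y_k\|^2$ for CONMIN. In both cases $\theta_k\ge b_k/\|y_k\|^2$.

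The *Hager-Zhang direction*, which we take without truncation, is

$$d_{k+1}=-g_{k+1}+\frac{y_k^Tg_{k+1}-2\tau_k\|y_k\|^2}{b_k}\,s_k,\qquad \tau_k=\frac{g_{k+1}^Ts_k}{b_k}. \tag{8}$$

All these directions satisfy $g_{k+1}^Td_{k+1}<0$ when $g_{k+1}\ne0$. Indeed, the matrices in (6) and (7) are positive definite, and for (8) we have

$$-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2-\tau_ky_k^Tg_{k+1}+2\tau_k^2\|y_k\|^2\ge\tfrac12\big(\|g_{k+1}\|^2+\tau_k^2\|y_k\|^2\big). \tag{9}$$

We set $a=1/2$ for Hager-Zhang, $a=1$ for CONMIN and $a=3/2$ for SCALCG. In proofs about a single step we omit the index $k$.

**Lemma 1.** *If (3) holds and $c_k\ge4T\varepsilon_g$, then*

$$\frac{\|s_k\|^2}{b_k}\le\frac3{2\mu},\qquad \frac{\|y_k\|^2}{b_k}\le6L,\qquad \frac{\|s_k\|\|y_k\|}{b_k}\le3\sqrt\kappa,\qquad t_k\ge\frac{c_k^2}{2TL}. \tag{10}$$

**Proof:** Let $y^\circ$ be the true gradient difference and $b^\circ=s^Ty^\circ$. The assumptions on $f$ give

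$$\mu\|s\|^2\le b^\circ\le L\|s\|^2,\qquad \|y^\circ\|^2\le Lb^\circ. \tag{11}$$

Moreover, $\|y-y^\circ\|\le2\varepsilon_g\le b/(2\|s\|)\le\|y\|/2$. Hence $b/2\le b^\circ\le3b/2$ and $\|y\|\le2\|y^\circ\|$, which give the first three bounds. Finally, $c\|s\|\le Tb\le2TL\|s\|^2$ and $t=c\|s\|$. ■

The next lemma is an eigenvalue estimate. For earlier estimates of this kind for SCALCG see [2].

**Lemma 2.** *If the pairs used to form $d_{k+1}$ satisfy (10), then $w_{k+1}\lesssim\kappa^a$.*

**Proof:** Let $z=\|s\|\|y\|/b\ge1$. For (8), put $N^2=\|g_{k+1}\|^2+\tau^2\|y\|^2$. Then $\|d_{k+1}\|\le3zN$, and (9) gives $w_{k+1}\le6z$.

For a direction $-Hg$ with $H$ positive definite, $w\le(\|H\|\|H^{-1}\|)^{1/2}$. The update and its inverse form give

$$\|U(H;s,y)\|\le4z^2\|H\|+\frac{\|s\|^2}b,\qquad \|U(H;s,y)^{-1}\|\le\|H^{-1}\|+\frac{\|y\|^2}b.$$

Since $1/\theta\le6L$, the inverses of the matrices in (6) and (7) have norm at most $18L$. The matrix in (6) has norm $\lesssim1/\mu$ for CONMIN, where $z^2\theta=\|s\|^2/b$, and norm $\lesssim\kappa/\mu$ for SCALCG. The second update multiplies these bounds by $O(\kappa)$. ■

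The following property is a form of the automatic restart discussed in [1,13], and is close to Property (∗) of Gilbert and Nocedal [7]. It holds even if $y_k$ consists entirely of errors.

**Lemma 3.** *Suppose that (3) holds and $\|y_k\|\le\|g_{k+1}\|/(2T)$. Then each of the three methods gives*

$$p_{k+1}=v+\lambda p_k,\qquad \|v\|\le\frac2{\|g_{k+1}\|},\qquad |\lambda|\le\frac{4T\|y_k\|}{\|g_{k+1}\|}. \tag{12}$$

**Proof:** Write $g=g_{k+1}$ and $D=-g^Td_{k+1}$. Since $\tau=1-t/b$, we have $|\tau|\le T$, and so $|\tau|\|y\|\le\|g\|/2$. For (8), $D\ge\|g\|^2/2$, and the coefficient of $s=-tp_k$ has modulus at most $2\|y\|\|g\|/b$. This gives (12) with $v=g/D$.

For the other methods, $g^Tg_k\ge\|g\|^2/2$, so (6) is used. Let $u=g-\tau y$. Then $\|u\|\ge\|g\|/2$ and

$$D=\theta\|u\|^2+\tau^2b,\qquad p_{k+1}=\frac{\theta u}D+\frac tD\Big(\frac{\theta y^Tu}b-\tau\Big)p_k.$$

The first term has norm at most $1/\|u\|$. From $\theta\ge b/\|y\|^2$ we get $D\ge2|\tau|b\|u\|/\|y\|$. Together with $D\ge\theta\|u\|^2$, this gives $|\lambda|\le\frac32T\|y\|/\|u\|$. ■

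## 3. THE ALGORITHM

A *run* is any sequence generated as follows.

*Step 1. Start.* Choose $x_0$, one of the three methods and one of the two searches. Put $d_0=-g_0$ and $k=0$.

*Step 2. Termination.* Stop if $g_k=0$, or if no positive step along $d_k$ satisfies the conditions of the search.

*Step 3. Line search.* Take any step satisfying those conditions.

*Step 4. Direction.* Form $d_{k+1}$, increase $k$ and return to Step 2. ■

If $\tilde g$ is continuous, the approximate Wolfe search never fails, because the computed directional derivative starts negative and tends to $+\infty$. This search does not inspect function values, so we shall need the *decrease condition*

$$f(x_{k+1})\le f(x_k)-\rho t_k+\varepsilon_g\|s_k\|\quad\text{for all }k, \tag{13}$$

with a constant $\rho>0$.

**Proposition 1.** *Condition (5) implies inequality (13) with $\rho=-\nu$. If the second derivative of $f$ along each step varies by a factor of at most $\Gamma$, it also implies (13) with $\rho=(1-\nu\sqrt\Gamma)/(1+\sqrt\Gamma)$.*

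**Proof:** Let $\phi(u)=f(x_k+us_k)$. For $0\le\chi\le1$,

$$\phi(1)-\phi(0)=\chi\phi'(0)+(1-\chi)\phi'(1)-\int_0^1(u-\chi)\phi''(u)\,du.$$

The integral is nonnegative for $\chi=0$. If $m\le\phi''\le\Gamma m$, it is at least $m[(1-\chi)^2-\Gamma\chi^2]/2$, which vanishes for $\chi=1/(1+\sqrt\Gamma)$. Now use $\phi'(0)\le-t_k+\varepsilon_g\|s_k\|$ and $\phi'(1)\le\nu t_k+\varepsilon_g\|s_k\|$. ■

Thus a positive $\rho$ is available for every quadratic, and for every $f$ if $\nu<0$. For the value $\nu=0.8$ used in CG_DESCENT, any $\Gamma<25/16$ suffices.

## 4. ACCURACY ANALYSIS FOR STRONGLY CONVEX FUNCTIONS

We begin with the Wolfe search. A result similar to the next lemma appears in [20].

**Lemma 4.** *There is a constant $C_W\ge4T$, depending only on $\sigma_1$ and $\sigma_2$, such that a Wolfe step exists whenever $c_k\ge C_WE$.*

**Proof:** Put $\sigma=(\sigma_1+\sigma_2)/2$, $\delta=(\sigma_2-\sigma_1)/2$ and $\phi(h)=f(x_k+hd_k/\|d_k\|)$. For large $C_W$ we have $\varepsilon_g\le\delta c$ and $2\varepsilon_f\le\delta c^2/(TL)$.

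Since $\phi'(0)\le-(1-\delta)c$, the solution of $\phi'(h)=-\sigma c$ satisfies $h\ge c/(TL)$. The computed derivative there is at least $-\sigma_2c$. By convexity, the computed change in the function is at most $-\sigma ch+2\varepsilon_f\le-\sigma_1ch$. ■

**Theorem 1.** *Every run with the Wolfe search satisfies $\inf_k\|\nabla f(x_k)\|\lesssim\kappa^aE$.*

**Proof:** Suppose that the infimum $G$ exceeds $C\kappa^aE$, with $C$ large. Then $\|g_k\|\ge G/2$ for all $k$. If all slopes before $c_k$ are at least $C_WE$, Lemmas 1 and 2 give $c_k\gtrsim\kappa^{-a}G$, and hence $c_k\ge C_WE$. By induction this holds throughout.

By Lemma 4 the run is infinite, and by (10) the numbers $t_k$ are bounded away from zero. Then (4) gives $\tilde f(x_k)\to-\infty$, contrary to (2). ■

This proof stops working once errors can dominate a step. With the approximate Wolfe search the run continues beyond that point, although its matrices may become arbitrarily ill-conditioned and $f$ may increase. We show that it recovers.

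**Theorem 2.** *Let $\tilde g$ be continuous and $\varepsilon_g>0$. Consider a run of any of the three methods with the approximate Wolfe search, and assume (13). Then there is an index $k$ such that*

$$\|\nabla f(x_k)\|\lesssim\sqrt\kappa\,\varepsilon_g,\qquad \|x_j-x^*\|\lesssim\frac{\sqrt\kappa\,\varepsilon_g}\mu\quad\text{for all }j\ge k.$$

**Proof:** Write $\varepsilon=\varepsilon_g$, $C_0=\max\{4T,2/\rho\}$ and $G=C_*\sqrt\kappa\,\varepsilon$. The constant $C_*$ will be large, and $C_1,C_2$ below do not depend on it. Call step $k$ *reliable* if $c_k\ge C_0\varepsilon$.

*(i) Single steps.* For a reliable step, (13), (10) and $b_k\le2t_k$ give

$$f(x_k)-f(x_{k+1})\ge\frac{\rho t_k}2\ge\max\Big\{\frac{\rho\|y_k\|^2}{24L},\ \frac{\rho C_0^2\varepsilon^2}{4TL}\Big\}. \tag{14}$$

For an unreliable step, $b_k^\circ\le2t_k+2\varepsilon\|s_k\|\le C_1\varepsilon\|s_k\|$, where $C_1=2C_0+2$. By (11) and (13),

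$$\|s_k\|\le\frac{C_1\varepsilon}\mu,\qquad \|y_k\|\le(C_1+2)\sqrt\kappa\,\varepsilon,\qquad f(x_{k+1})-f(x_k)\le\frac{C_1\varepsilon^2}\mu. \tag{15}$$

*(ii) Strings of unreliable steps.* Suppose that steps $i,\ldots,m$ are unreliable and that $\|g_k\|\ge G$ for $i\le k\le m$. For large $C_*$, these indices have $w_k\ge C_*/C_0\ge8$. By (15), Lemma 3 applies for $i\le k<m$, and it gives

$$w_{k+1}\le2+4T\frac{\|y_k\|}{\|g_k\|}w_k\le2+\frac{w_k}4\le\frac{w_k}2. \tag{16}$$

Therefore such a string cannot be infinite. It may be very long, so we need a bound on the increase of $f$ that is independent of its length.

Choose unit vectors $u_k=\pm p_k/\|p_k\|$ with $u_k^Tu_{k+1}\ge0$. By (12), the sine of the angle between $u_k$ and $u_{k+1}$ is at most $2/w_{k+1}$. Hence $\|u_{k+1}-u_k\|\le3/w_{k+1}$, and (16) gives

$$\|u_k-u_i\|\le6/w_k,\qquad i\le k\le m.$$

Write $\Delta=x_m-x_i=\xi u_i+\Delta_\perp$, with $\Delta_\perp$ orthogonal to $u_i$. From (15) and (16),

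$$\|\Delta_\perp\|\le\sum_{k=i}^{m-1}\frac{6\|s_k\|}{w_k}\le\frac{6C_1\varepsilon}{\mu w_m},\qquad |g_m^Tu_i|\le c_m+\frac{6\|g_m\|}{w_m}=7c_m.$$

Strong convexity now gives

$$f(x_m)-f(x_i)\le\nabla f(x_m)^T\Delta-\frac\mu2\|\Delta\|^2\le(7c_m+\varepsilon)\|\Delta\|+\frac{6C_1\varepsilon c_m}\mu-\frac\mu2\|\Delta\|^2.$$

Use $c_m<C_0\varepsilon$, maximize over $\|\Delta\|$, and add the last step by (15). We obtain

$$f(x_{m+1})-f(x_i)\le C_2\varepsilon^2/\mu. \tag{17}$$

*(iii) Entering a string.* Suppose that step $k$ is reliable, step $k+1$ is not, and $\|g_{k+1}\|\ge G$. By (10), $\|y_k\|\|p_k\|\le6\sqrt\kappa$. If Lemma 3 applied, we would have

$$\frac1{c_{k+1}}\le\frac{2+24T\sqrt\kappa}G\le\frac1{C_0\varepsilon}$$

for large $C_*$, a contradiction. Thus $\|y_k\|>G/(2T)$. By (14), step $k$ decreases $f$ by at least $\rho C_*^2\varepsilon^2/(96T^2\mu)$. For large $C_*$ this is at least twice the bound (17).

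*(iv) Conclusion.* Suppose that $\|g_k\|\ge G$ for $i\le k\le j$. Split these steps into reliable steps and maximal unreliable strings. Every string that does not start at $i$ is preceded by a step as in (iii). Hence

$$f(x_{j+1})\le f(x_i)+\frac{C_2\varepsilon^2}\mu-\frac12\sum_{\substack{i\le k\le j\\k\text{ reliable}}}\big(f(x_k)-f(x_{k+1})\big). \tag{18}$$

If $\|g_k\|\ge G$ held for all $k$, the run would contain infinitely many reliable steps, by (ii). Then (14) and (18) would give $f(x_k)\to-\infty$. So $\|g_k\|<G$ for some $k$, which proves the first assertion.

At every such index, $f(x_k)-f(x^*)\le(G+\varepsilon)^2/(2\mu)$. The next step adds at most $C_1\varepsilon^2/\mu$. By (18), the further increase up to the next such index never exceeds $C_2\varepsilon^2/\mu$. Thus all later iterates satisfy $f(x_j)-f(x^*)\lesssim\kappa\varepsilon^2/\mu$, and strong convexity gives the second assertion. ■

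For steepest descent $c_k=\|g_k\|$, so both theorems hold without the powers of $\kappa$. In Theorem 2 this follows from part (i) alone.

## 5. WORST-CASE EXAMPLES AND COMPARISONS

### 5.1. Construction of the examples

Let $Z$ be a large parameter. We construct functions with $\mu\asymp1$ and $L\asymp Z^2$. Multiplying $f$ by a constant then gives any prescribed $\mu$ and $L$ with large ratio. Replacing $f(x)$ by $\lambda^2f(x/\lambda)$ preserves $\mu,L$ and multiplies the gradients, $\varepsilon_g$ and $\sqrt{\varepsilon_f}$ by $\lambda$. Both operations map runs to runs, so only the ratio of the accuracy to the error matters.

Call a quadratic *admissible* if its Hessian has spectrum in $[1/C,CZ^2]$, for a fixed large absolute constant $C$. We take $\mu=1/(2C)$ and $L=2CZ^2$.

Call a step *exact* if $g_{k+1}^Ts_k=0$. After an exact step all three methods satisfy $y_k^Td_{k+1}=0$, and (6) and (8) are positive multiples of the Hestenes-Stiefel direction

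$$-g_{k+1}+\frac{y_k^Tg_{k+1}}{b_k}s_k. \tag{19}$$

**Lemma 5.** *Let two pairs $(s,y)$ and $(s',y')$ satisfy $s^Ty'=s'^Ty=0$. Suppose that each satisfies $y^Ts>0$, $\|s\|^2\lesssim y^Ts$ and $\|y\|^2\lesssim Z^2y^Ts$, with absolute constants. Then some admissible Hessian $A$ has $As=y$ and $As'=y'$.*

**Proof:** Normalize both pairs so that $y^Ts=1$, and form $S=[s,s']$ and $Y=[y,y']$. Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $S$. Then $A=YY^T+Z^2P$ satisfies $AS=Y$ and $\|A\|\lesssim Z^2$. For $x=Su+v$ with $v=Px$,

$$x^TAx=\|u+Y^Tv\|^2+Z^2\|v\|^2,$$

$$\|x\|\le\|S\|\|u+Y^Tv\|+(1+\|S\|\|Y\|)\|v\|\lesssim(x^TAx)^{1/2}.\ ■$$

**Lemma 6.** *Let $q$ be an admissible quadratic with minimizer $\bar x$, and let $R>0$. There is $r\in(0,R)$ with the following property. If $\hat q$ is admissible, $\hat q(\bar x)=q(\bar x)$ and $\|\nabla\hat q(\bar x)\|\le Lr$, then some smooth function with Hessian spectrum in $[\mu,L]$ equals $q$ for $\|x-\bar x\|\ge R$ and $\hat q$ for $\|x-\bar x\|\le r$.*

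**Proof:** Let $\bar x=0$. For small $r$, a slowly varying function of $\ln\|x\|$ gives a cutoff $0\le\chi\le1$ that equals $1$ for $\|x\|\le r$, vanishes for $\|x\|\ge R$, and satisfies

$$\|x\|\|\nabla\chi\|+\|x\|^2\|\nabla^2\chi\|\le1/(4\kappa).$$

For $\|x\|\ge r$ we have $|\hat q-q|\le2L\|x\|^2$ and $\|\nabla(\hat q-q)\|\le2L\|x\|$. So the Hessian of $q+\chi(\hat q-q)$ differs by at most $\mu$ from a convex combination of the two Hessians. ■

We call this *inserting* $\hat q$ at $\bar x$. We always take $R$ so small that the ball excludes the earlier iterates and lies in a region where the current function equals $q$.

Several examples share the following *opening*. Take

$$g_0=-e_1,\qquad s_0=e_1,\qquad g_1=Ze_2,\qquad s_1=e_1-e_2/Z. \tag{20}$$

The first step is exact, and $s_1$ has the direction (19). Lemma 5, applied to $(s_0,y_0)$ and $(s_1,-g_1)$, gives an admissible quadratic with these gradients and minimizer $x_2$. Each step decreases it by $t_k/2$. By insertion we may prescribe any sufficiently small gradient at $x_2$.

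In particular, let $g_2=-\delta y_0/\|y_0\|$ with small $\delta>0$. Then step 1 is exact, and the angle between $-g_2$ and the direction (19) has tangent

$$Z+\delta\|s_1\|\asymp Z. \tag{21}$$

### 5.2. SCALCG versus CONMIN and Hager-Zhang with the Wolfe search

**Theorem 3.** *Let $\kappa$ be sufficiently large and $E>0$. For each method there are a function on $R^3$, errors satisfying (2), and a run with exact steps in which the Wolfe search fails and every iterate satisfies $\|\nabla f(x_k)\|\gtrsim\kappa^aE$.*

**Proof:** We first reach an index $N$ with $w_N\gtrsim Z^{2a}$, where $x_N$ minimizes the current quadratic and $g_N$ is as small as we please. For Hager-Zhang, (21) gives this with $N=2$.

For the other two methods, the opening gives the restart matrix

$$H=U(\theta I;s_0,y_0)=e_1e_1^T+\theta(e_2-Ze_1)(e_2-Ze_1)^T+\theta e_3e_3^T,$$

where $\theta=1$ for SCALCG and $\theta=1/(1+Z^2)$ for CONMIN. Put

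$$\xi=\frac1Z+\frac1{Z^2\sqrt\theta}\le\frac3Z,\qquad v=e_1-\xi e_2,\qquad h_0=\xi e_1+e_2.$$

Then $v^Th_0=0$, and direct calculation gives

$$\begin{gathered}
v^THv=1+\theta(Z+\xi)^2\ge\|Hv\|,\qquad h_0^THh_0=\xi^2+Z^{-2}\le10Z^{-2},\\
v^THh_0=\xi+\sqrt\theta\,(1+\xi/Z)\ge\sqrt\theta.
\end{gathered} \tag{22}$$

Choose $g_2=-\delta e_3$. It is orthogonal to $g_1$ and $s_1$, so (7) is used, and $d_2$ is a positive multiple of $e_3+\delta s_1$. Take

$$s_2=\delta(e_3+\delta s_1),\qquad g_3=\delta Z\big(v-\delta(s_1^Tv)e_3\big).$$

This step is exact and $t_2=\delta^2$. For small $\delta$, Powell's test does not hold at $x_3$. Choose $s_3$ along $d_3$ so that $t_3=\delta^2$. By (7),

$$\frac{s_3}\delta\to\bar s=e_3-\frac{Hv}{Z\,v^THv}\qquad(\delta\to0).$$

By (22), Lemma 5 applies to $(s_2,y_2)$ and $(s_3,-g_3)$. Insert the resulting quadratic at $x_2$, with gradient $g_2$ there. Its minimizer is $x_4$. For small $\delta$, both $x_3$ and $x_4$ lie in the inner ball.

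Finally, take $g_4=\delta'h$ with $h$ orthogonal to $g_3$ and $s_3$. Step 3 is then exact, and (7) is used again. We may normalize $h$ so that, as $\delta\to0$,

$$h\to\bar h=h_0+\zeta e_3,\qquad \zeta=\frac{v^THh_0}{Z\,v^THv}>0.$$

The Cauchy-Schwarz inequality gives $\zeta^2\le h_0^THh_0$, so $\bar h^TH\bar h\le20Z^{-2}$. Letting first $\delta'$ and then $\delta$ tend to zero, we find

$$-\frac{g_4^Td_4}{\delta'^2}\to\bar h^TH\bar h,\qquad -\frac{d_4}{\delta'}\to H\bar h+Z(v^THh_0)\bar s.$$

The third component of the last vector is at least $Z\sqrt\theta$, and $\|\bar h\|\ge1$. Hence $w_4\gtrsim Z^3\sqrt\theta\asymp Z^{2a}$ for small $\delta$ and all sufficiently small $\delta'$. So we can take $N=4$.

Now insert at $x_N$ a quadratic with Hessian $Z^2I$, in one of two ways.

*Error in the gradient.* Give it the gradient $g_N+c_Nd_N/\|d_N\|$ at $x_N$, and let the computed gradient there be $g_N$. The error has norm $c_N$, and the true derivative along $d_N$ is zero. With $\tilde f=f$, condition (4) cannot hold.

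*Error in the function.* Give it the gradient $g_N$. The greatest decrease along $d_N$ is $c_N^2/(2Z^2)$. Lower the computed value at $x_N$ by this amount. Again (4) cannot hold, and $\sqrt{L\varepsilon_f}\asymp c_N$.

In both cases the earlier steps are exact and decrease $f$ by $t_k/2$, so they are Wolfe steps. All true gradients have norm at least $\|g_N\|/2\gtrsim Z^{2a}c_N$. Choose the case corresponding to the larger term of $E$, and rescale. ■

The same estimates describe the stopping test (35a) of [1], which ends the run when $t_k$ falls below a threshold $\eta$. Without errors, Lemmas 1 and 2 show that $t_k\le\eta$ implies $\|g_k\|\lesssim\kappa^a\sqrt{L\eta}$. This order is attained by the last function above, on which the exact step has $t_N=c_N^2/Z^2$.

### 5.3. The three methods with the approximate Wolfe search

**Theorem 4.** *Let $\nu\ge0$, $\varepsilon_g>0$, and let $\kappa$ be sufficiently large. For each method there are a function of at most four variables, a continuous $\tilde g$ satisfying (2), and an infinite approximate Wolfe run satisfying (13) with $\rho=1/2$, such that for all $k$*

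$$\|x_k-x^*\|\gtrsim\frac{\sqrt\kappa\,\varepsilon_g}\mu,\qquad \|\nabla f(x_k)\|\gtrsim\sqrt\kappa\,\varepsilon_g.$$

**Proof:** The second bound follows from the first by strong convexity. We construct an orbit on which no progress is made, and then show that each method can enter it from its standard start. Rotational orbits were used in [8] for the heavy ball method.

*(i) The orbit.* Let $\omega\asymp1/Z$. Let $Q$ rotate the first two coordinates of $R^3$ through the angle $\omega$ and change the sign of the third. Put

$$\beta=\frac1{3-2\cos\omega},\qquad l=\frac{1+\beta}{1+\cos\omega}\in(0,1),\qquad M=\frac1{(1+\beta)(1-\cos\omega)}.$$

For integers $j$ define

$$\bar s_j=Q^j(\sqrt l,0,\sqrt{1-l})^T,\qquad z_j=(Q-I)^{-1}\bar s_j,\qquad \bar g_j=M(\beta\bar s_{j-1}-\bar s_j).$$

Then $z_{j+1}-z_j=\bar s_j$, $\|\bar s_j\|=1$, $\bar s_j^T\bar s_{j+1}=\beta$ and $\beta(1-\bar s_j^T\bar s_{j+2})=1-\beta^2$. It follows that

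$$\bar g_{j+1}^T\bar s_j=0,\qquad (\bar g_{j+1}-\bar g_j)^T\bar s_{j+1}=0,\qquad \bar g_{j+1}^T\bar g_j=(1-\beta)\|\bar g_{j+1}\|^2.$$

Since $\bar s_{j+1}=-\bar g_{j+1}/M+\beta\bar s_j$, these are exact steps along the directions (19). Powell's test never holds, because $1-\beta\le\omega^2$. The cosine of the angle between $\bar s_j$ and $-\bar g_j$ is $\sqrt{1-\beta^2}\asymp\omega$.

Furthermore,

$$\bar g_j=Az_j-\tfrac12M(1-\beta)(Q-Q^T)z_j,\qquad A=\operatorname{diag}\Big(1,1,\frac2{1-\cos\omega}\Big).$$

Thus $\bar g_j$ is the gradient of the admissible quadratic $q(z)=z^TAz/2$, with an error of constant norm $\varepsilon>0$. Since $M(1-\beta)\sin\omega\le\omega$, we have

$$\|z_j\|\ge\varepsilon/\omega\gtrsim Z\varepsilon. \tag{23}$$

The steps are exact and $q$ is quadratic, so (13) holds with $\rho=1/2$. All these properties survive isometries and a common scaling of the points and gradients.

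*(ii) Entry for Hager-Zhang.* Use the opening leading to (21). Choose $\omega\asymp1/Z$ so that the angle of the orbit equals the angle in (21). Scale and move the orbit so that its first point, computed gradient and direction are $x_2$, $g_2$ and that of $d_2$. Insert its quadratic at $x_2$. For small $\delta$ the whole orbit lies in the inner ball, and the method follows it.

*(iii) Entry for a fixed scaling.* For SCALCG and CONMIN we must enter without causing a restart. Consider first the iteration (6) with a fixed value $\theta$ in place of $\theta_k$.

Scale the orbit so that $g=\bar g_0$ has norm one, and put $p=\bar s_0/(g^T\bar s_0)=-M\bar s_0$. Define

$$s=\frac15\Big(\frac g{1+\beta}-p\Big),\qquad S=\|s\|\asymp Z,\qquad \gamma=g^Ts\in(-0.1,0).$$

The third component of $s$ is zero, so $As=s$. Let $z'=z_0-s$. Let $\psi$ be a fixed smooth function supported in the unit ball and equal to one near zero, and put

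$$\varphi(z)=q(z)-\psi\big(2(z-z')/S\big)\,(Az_0)^T(z-z').$$

Since $\|z_j\|\le\|Az_j\|\le2$, this changes the Hessian by $O(1/Z)$ and changes nothing near the orbit or the origin. Also $\nabla\varphi(z')=-s$.

The steepest descent step $s$ leads from $z'$ to $z_0$. It has $t=S^2$, $y=g+s$ and $b=S^2+\gamma$. It satisfies (3) and (5) for large $Z$. It changes $\varphi$ by at most $\gamma+\varepsilon S-S^2/2$, so (13) holds with $\rho=1/2$. Powell's test does not hold at $z_0$, because $|\gamma|<0.2$. A calculation gives

$$b\,U(\theta I;s,y)g=\theta S^2g+(\gamma-\theta J)s,\qquad J=\gamma+\frac{S^2-\gamma^2}b=O(1).$$

This is a positive multiple of $(1+\beta)p=g-5(1+\beta)s$ when

$$\theta=\frac{-\gamma}{5(1+\beta)S^2-J}\asymp Z^{-2}. \tag{24}$$

With this $\theta$ the iteration enters the orbit and stays on it.

*(iv) Entry for SCALCG and CONMIN.* One more variable turns (7) into the iteration of (iii). Put $h=-s/S$ and

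$$f(\xi,z)=\varphi(z)+\frac m2\big(\xi+h^T(z-z')\big)^2,$$

where $m=1/\theta$ for SCALCG and $m=1/(2\theta)$ for CONMIN. The Hessian eigenvalues are $\gtrsim1$ and $\lesssim Z^2$.

At $x_0=(-S/m,z')$ the gradient is $(-S,0)$. The exact step leads to $x_1=(0,z')$, with $y_0=S(1,h)$. Hence $\theta_0$ equals (24).

Let $\Pi v=(-h^Tv,v)$. The restart matrix $H$ satisfies $H(0,v)=\theta\Pi v$. On the hyperplane $\xi+h^T(z-z')=0$ the gradient of $f$ is $(0,\nabla\varphi)$, and we put errors only in its last three components. For vectors $\hat s,\hat y,\hat g\in R^3$ with $\hat y^T\hat s>0$, the update formula gives

$$U\big(H;\Pi\hat s,(0,\hat y)\big)(0,\hat g)=\Pi\,U(\theta I;\hat s,\hat y)\hat g.$$

By induction, the run stays in this hyperplane, never restarts again, and reproduces (iii) in the variable $z$.

In all cases the prescribed error is an affine function of position on the orbit and is zero at the two initial iterates. It therefore has a continuous extension of norm at most $\varepsilon$. The two initial iterates are also at distance $\gtrsim Z\varepsilon$ from $x^*$, so (23) proves the theorem. ■

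### 5.4. The approximate Wolfe search without the decrease condition

Dai and Kou [5] introduced a different line search because the approximate Wolfe conditions have no convergence guarantee. The next example shows that these conditions are insufficient even for strongly convex functions.

**Proposition 2.** *Let $\nu=0.8$ and $\varepsilon_f=\varepsilon_g=0$. For each of the three methods there is a strongly convex function on $R^2$ with Lipschitz gradient on which an approximate Wolfe run has nonincreasing function values and cycles through three nonstationary points.*

**Proof:** Identify $R^2$ with the complex plane. For $k\ge1$ put $x_k=e^{2\pi ik/3}$ and $g_k=e^{-i\phi}x_k$, where $\pi/12\le\phi\le\pi/4$. With $\psi=\pi/6+\phi$,

$$0<\frac{g_{k+1}^Ts_k}{t_k}=\frac{\cos\psi}{\cos(\pi/6-\phi)}<0.8.$$

Thus (3) and (5) hold. Powell's test holds at each step of the cycle.

Rotate the plane so that $s_k$ is positive real. Then $g_{k+1}=e^{-i\psi}$, and the next step follows the triangle exactly when $-d_{k+1}$ has argument $-\pi/3$. For the three methods this condition reads

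$$\tan\psi=\sqrt3\cos^2\phi\quad\text{(SCALCG)},\qquad \tan\psi=\sqrt3\quad\text{(CONMIN)},$$

$$\cos\psi-\frac{\sqrt3}{2\cos\phi}+\frac{2\cos\psi}{\cos^2\phi}=\frac{\sin\psi}{\sqrt3}\quad\text{(Hager-Zhang)}.$$

In each equation the difference of the two sides changes sign between $\pi/12$ and $\pi/4$. Fix a root $\phi$, and assign the value $f_k=0$ to the three points.

If $\phi=\pi/6$, the steps are steepest descent steps and we start on the triangle. Otherwise choose $g_0\perp g_1$ so that $s_1$ points along $-g_1-g_0/\|g_0\|^2$. Then $\|g_0\|=\cot|\pi/6-\phi|>1$. Put

$$x_0=x_1+\alpha g_0,\qquad f_0=\alpha(\|g_0\|^2+\|g_0\|)/2.$$

The first step is exact, and by (19) it leads into the cycle.

For large $\alpha$, any two distinct points of the data satisfy $f_i-f_j-g_j^T(x_i-x_j)>0$. By [18, Theorem 4], finite data are interpolated by a $\mu$-strongly convex function with $L$-Lipschitz gradient if these quantities are at least

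$$\frac{\|g_i-g_j\|^2/L+\mu\|x_i-x_j\|^2-2(\mu/L)(g_i-g_j)^T(x_i-x_j)}{2(1-\mu/L)}.$$

This holds for small $\mu$ and large $L$. ■

### 5.5. Comparison with the BFGS method

More memory does not remove the factor $\sqrt\kappa$ from the gradient bound. Say that a method has the *conjugacy property* if it starts along $-g_0$, generates directions with $g_k^Td_k<0$, and satisfies $y_k^Td_{k+1}=0$ after every exact step. BFGS, DFP and limited memory BFGS have this property when started from a positive multiple of $I$. In the plane, with exact steps, all such methods coincide. This fact and cycles of six points are familiar from nonconvex counterexamples [4,6,14].

**Theorem 5.** *Let $\nu\ge0$, $\varepsilon_g>0$, and let $\kappa$ be sufficiently large. There are a function on $R^2$ and a continuous $\tilde g$ satisfying (2) for which every method with the conjugacy property has an infinite approximate Wolfe run with $\inf_k\|\nabla f(x_k)\|\gtrsim\sqrt\kappa\,\varepsilon_g$. The run satisfies (13) with $\rho=1/2$.*

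**Proof:** In the plane with coordinate $u+iv$, take the points $(\sqrt3/2)e^{ij\pi/3}$ and the computed gradients $e^{i(j\pi/3-\pi/6)}$. They satisfy $g_j^Ts_j<0$, $g_{j+1}^Ts_j=0$ and $y_j^Ts_{j+1}=0$. These gradients differ from those of $(u^2+v^2)/2-uv/\sqrt3$ by $(2v/\sqrt3,0)$, which has norm at most one.

Substitute $v=Y\hat v$, with $Y\asymp Z$. The three relations and the errors are unchanged, and the quadratic is admissible. The second component of each true gradient now has modulus at least $Y/2$.

At $j=1$ the angle between the step and the negative computed gradient has tangent $Y/\sqrt3$. Choose $Y$ to match (21), and insert this cycle after the opening, as in part (ii) of the proof of Theorem 4. All steps are exact, so the conjugacy property determines all directions. ■

On the other hand, BFGS comes close to the error level without the lengthening used in [17,20].

**Theorem 6.** *Let $d_k=-H_kg_k$, where $H_{k+1}=U(H_k;s_k,y_k)$ and $H_0=\theta_0I$, with $\Lambda=L\theta_0\in[1,\kappa]$. Use the Wolfe search, and let $E>0$. There is a constant $C$, depending only on $\sigma_1,\sigma_2$, such that with*

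$$K=\Big\lceil C\Lambda\kappa\ln\Big(2+\frac{\kappa\|\nabla f(x_0)\|}E\Big)\Big\rceil$$

*every run has an iterate $x_k$, $k\le K$, with $\|\nabla f(x_k)\|\lesssim\kappa^{3/4}KE$. The constants do not depend on the dimension.*

**Proof:** The classical trace and determinant argument [3,12] controls a fraction of the directions. We must control every direction, since a single poor one can stop the run. We do so by means of an identity.

Put $D_k=g_k^TH_kg_k$ and $W_k=H_k-D_kp_kp_k^T$. Then $W_k$ is positive semidefinite and $W_kg_k=0$. For any vector $v$, let $v'=v-(p_k^Tv)g_{k+1}$. We have

$$s_k^Tv'=-b_kp_k^Tv,\qquad V_kv'=v-(p_k^Tv)g_k.$$

The update formula therefore gives $v'^TH_{k+1}v'=v^TW_kv+b_k(p_k^Tv)^2$. By the definition of $W_{k+1}$, the same quantity equals $v^TW_{k+1}v+D_{k+1}((p_{k+1}-p_k)^Tv)^2$. Hence

$$W_{k+1}+D_{k+1}(p_{k+1}-p_k)(p_{k+1}-p_k)^T=W_k+b_kp_kp_k^T. \tag{25}$$

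Enlarge $C_W$ so that $c_k\ge C_WE$ implies $4\varepsilon_f\le\sigma_1t_k$, which is possible by (10). For such a step, (4) gives a true decrease of at least $\sigma_1t_k/2$, and

$$\max\Big\{\frac\mu2\|s_k\|^2,\frac{\|y_k^\circ\|^2}{2L}\Big\}\le f(x_{k+1})-f(x_k)-\nabla f(x_k)^Ts_k\le2t_k.$$

Since $b_k\le2\|s_k\|\|y_k^\circ\|$, it follows that

$$b_k\|p_k\|^2\lesssim\sqrt\kappa/\mu. \tag{26}$$

Suppose that every iterate with $k\le K$ has $\|\nabla f(x_k)\|>G=C_*\kappa^{3/4}KE$, with $C_*$ large. Then $\|g_k\|\ge\|\nabla f(x_k)\|/2$. We prove by induction that $c_j\ge C_WE$ for $j\le K$. This is clear for $j=0$.

Assume it for the indices below $j$, and restrict all matrices to the span of $g_0,\ldots,g_j$. This subspace is invariant under $H_0,\ldots,H_j$ and has dimension at most $j+1$. Taking traces in (25) and using (26), we get

$$\sum_{k=1}^jD_k\|p_k-p_{k-1}\|^2\lesssim j\sqrt\kappa/\mu.$$

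For $B_k=H_k^{-1}$ we have $\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\|g_k\|^2/D_k+\|y_k\|^2/b_k$. Since also $\|g_j\|^2/D_j\le\operatorname{tr}B_j$,

$$\sum_{k=0}^j\frac{\|g_k\|^2}{D_k}\le(j+1)L+6jL\le8jL. \tag{27}$$

The Cauchy-Schwarz inequality gives $\sum_{k=1}^j\|g_k\|\|p_k-p_{k-1}\|\lesssim j\kappa^{3/4}$. As $\|p_0\|=1/\|g_0\|$, we obtain $1/c_j=\|p_j\|\lesssim K\kappa^{3/4}/G$. For large $C_*$ this completes the induction. By Lemma 4 the run reaches $x_K$.

It remains to estimate the decrease, which we do in the manner of [11,15]. Work on the subspace for $j=K$, of dimension $N\le K+1$. We have

$$\frac{\det B_{k+1}}{\det B_k}=\frac{b_kD_k}{t_k^2}\ge\frac{D_k}{Tt_k},\qquad \frac{\det B_K}{\det B_0}\le\Big(1+\frac{6\Lambda K}N\Big)^N\le(7\Lambda)^{K+1}.$$

Since $K\ge\ln(7\Lambda)$, the geometric mean of $t_k/D_k$ over $k<K$ is $\gtrsim1/\Lambda$. By (27), that of $D_k/\|g_k\|^2$ is at least $1/(8L)$. Therefore

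$$\sum_{k<K}\frac{t_k}{\|g_k\|^2}\gtrsim\frac K{\Lambda L}.$$

Because $\|g_k\|^2\ge\mu(f(x_k)-f(x^*))/2$, step $k$ multiplies $f(x_k)-f(x^*)$ by at most $\exp(-\sigma_1\mu t_k/(4\|g_k\|^2))$. Thus, for a constant $c>0$,

$$\|\nabla f(x_K)\|^2\le\kappa\|\nabla f(x_0)\|^2e^{-cK/(\Lambda\kappa)}.$$

For large $C$ the right side is at most $E^2$, a contradiction. ■

## 6. CONCLUSION

The explanation of accuracy given in [1,9] predicts the correct powers of the errors, but omits factors that depend on the condition number and on the direction. Under the Wolfe conditions these factors are $\kappa^{1/2}$, $\kappa$ and $\kappa^{3/2}$ for Hager-Zhang, CONMIN and spectral SCALCG. Under the approximate Wolfe conditions, with a continuous computed gradient and the decrease condition, all three have the factor $\sqrt\kappa$. In that setting a change of line search makes SCALCG as accurate, in the worst case, as the Hager-Zhang method.

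The lower bounds use errors chosen against the algorithm, and typical rounding errors may be less harmful. Theorem 3 does not cover codes that retry along the negative gradient after a failed search. Three questions remain open: upper bounds for the anticipative scaling of [1], an iteration bound for Theorem 2, and the exact order of the attainable accuracy of BFGS.
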